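\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sz}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tin}{\theta_{\mathrm{in}}}

\title{Exact Negative Samples from Temporally Local Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporally local contrastive learner changes its weights after every phase, so its negative samples come from a model that is noisy and always moving. We ask whether these samples can nevertheless be statistically identical to the data stream, and which ways of choosing between phases make them so. For fully visible Boltzmann machines trained on data from the model, we give a family of phase rules, both periodic and aperiodic, whose steady-state negative samples are \emph{exactly} independent draws from the data distribution. This holds at every learning rate and for every length of the negative phase. Choosing phases with an independent coin never achieves it in a network of two or more units. Conversely, any positive recurrent machine that turns such data into at least as many exact samples must contain the contrastive Hebbian weights, together with a count of positive minus negative phases. The same argument shows that exactness is lost once a hidden unit has three visible neighbours.
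\end{abstract}

\section{Introduction}

\emph{Contrastive learning} (CL) trains a network by strengthening its response to \emph{positive samples}, which come from the data, and weakening its response to \emph{negative samples}, which the network often generates itself. In its classical form, both responses are collected before the weights change. \citet{williams} showed that this memory can be dispensed with. Their learner tosses a coin to pick a phase, runs that phase alone, and updates at once. They justify it by showing that the mean update is the gradient, up to errors that vanish for slow learning and long phases.

Once the phases are separated, the learner becomes an input--output device. It consumes one stream of samples and produces another, on a schedule that is a matter of design. The output stream is what an experimenter would record as spontaneous activity, and what a second network would receive if it were trained on the first. One expects it to be imperfect, because the weights fluctuate, the sampler has no time to mix, and each sample alters the weights that generate the next. We call a learner \emph{faithful} if, in its steady state, the negative samples are nonetheless i.i.d.\ with the data distribution. We ask three questions:
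\begin{enumerate}
\item Can a temporally local learner be faithful at a finite learning rate and phase length?
\item How must it choose between positive and negative phases?
\item What must a faithful learner store, whatever its architecture?
\end{enumerate}

\paragraph{Contributions:}
We introduce \emph{self-gated} learners, in which the network dynamics select the next phase. For fully visible Boltzmann machines they are faithful at every learning rate, with no assumption on mixing speed (Theorem~\ref{thm:main}). A chain of such networks, each trained only on the output of the previous one, therefore loses nothing from one generation to the next. We compute exactly what the coin of Williams et al.\ costs, and find that self-gating removes this cost while staying local and aperiodic (Proposition~\ref{prop:isd}). With exact sampling, we identify all gates for which a negative sample is independent of the memory it leaves behind (Theorem~\ref{thm:gates}). Finally, we prove a converse for arbitrary machines with countably many states: faithfulness forces the contrastive Hebbian rule (Theorem~\ref{thm:converse}). It follows that the positive result cannot extend to ordinary Boltzmann machines with hidden units.

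\section{Background}

\paragraph{The Fully Visible Boltzmann Machine:}
Let $\sz=\{0,1\}^d$. Fix a family of $D$ non-empty subsets $I\subseteq\{1,\dots,d\}$ that includes all singletons, and let $\phi_I(z)=\prod_{i\in I}z_i$. Singletons and pairs give the machine of \citet{ackley}, and larger sets are allowed. For $\theta\in\mathbb{R}^D$,
\[
p_\theta(z)=\frac{e^{\theta\cdot\phi(z)}}{Z(\theta)},\qquad Z(\theta)=\sum_{z\in\sz}e^{\theta\cdot\phi(z)} .
\]
The map $\phi$ is injective, $\phi(0)=0$, and $|\phi(z)|^2=\one\cdot\phi(z)$. The vectors $\phi(z)$ generate $\ZZ^D$, because evaluating $\phi$ at the indicators of the $D$ sets gives a unitriangular matrix. In particular, $\log Z$ is strictly convex.

Unless stated otherwise, the data are i.i.d.\ from $q=p_{\theta^*}$ for an unknown \emph{teacher} $\theta^*$. We write $\mu$ and $\Sigma$ for the mean and covariance of $\phi$ under $q$, and $\mu(\theta)$ for its mean under $p_\theta$. We measure the error of a model by
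\[
J(\theta)=\KL(q\|p_\theta)+\KL(p_\theta\|q)=(\theta-\theta^*)\cdot(\mu(\theta)-\mu).
\]

\paragraph{Temporally Local Learning:}
Given a data point $x$ and a negative sample $z$, the two-term rule is $\Delta\theta=\eta(\phi(x)-\phi(z))$. The importance sampling rule (ISD) of \citet{williams} draws $B\sim\mathrm{Bernoulli}(b)$, with $0<b<1$, and sets
\begin{equation}\label{eq:isd}
\Delta\theta=\frac{\eta}{2}\Big(\frac{B}{b}\,\phi(x)-\frac{1-B}{1-b}\,\phi(z)\Big).
\end{equation}
We have scaled the learning rate so that the two rules have the same mean update per phase.

\paragraph{Faithful Learners:}
A \emph{learner} is any machine with countably many states that takes two kinds of step. In state $\sigma$, with some probability $b(\sigma)$, it takes a positive step: it reads a fresh data point $x$ and moves to a random state whose law depends on $(\sigma,x)$. Otherwise it takes a negative step: it draws an output $z$ and a new state from a joint law that depends on $\sigma$. None of these rules may depend on the data distribution.

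The learner is \emph{faithful to $q$} if, with data from $q$, its state is an irreducible, positive recurrent Markov chain and, for some initial law, its outputs form an infinite i.i.d.\ sequence with law $q$. By the ergodic theorem, applied at the negative steps, the last condition says that every finite block of outputs has the correct long-run frequency from any start.

\paragraph{Related Work:}
Separate updates in alternating phases go back to \citet{baldi}. Other work relaxes the timing of CL through synaptic memory \citep{falk}, learning on the timescale of relaxation \citep{stern}, or finite clamp times with infinitesimal learning rates \citep{zhang}. For contrastive divergence \citep{hinton}, \citet{jiang} and \citet{glaser} prove convergence rates for the parameters when the negative phase is long enough relative to mixing. The stationary law of constant-step stochastic gradient descent has been described by diffusion approximations \citep{mandt} and by expansions in the step size \citep{dieuleveut}. These results do not identify the law of the output stream. The closest statement we know is that of herding \citep{welling}, whose outputs match the mean of $\phi$ but form a deterministic sequence.

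Our positive result combines two old ideas. The first is the theorem of \citet{burke} that departures from a stationary M/M/1 queue have the same law as arrivals, together with its development into quasi-reversibility and product-form networks \citep{kelly}. Here, positive and negative phases take the place of arrivals and departures. The second is the completion of the square behind Gaussian auxiliary variables \citep{martens} and the Gaussian ensemble \citep{challa}. The weights act much like the demon of \citet{creutz}, a small system that comes to equilibrium with the one it measures. Our converse is in the spirit of the characterization of exponential families by sufficient statistics \citep{koopman}. Producing approximate extra samples from a finite batch is studied by \citet{axelrod}.

\section{Theoretical Results}

We first construct faithful learners, then compare them with ISD, and finally turn to necessary conditions. All proofs are in the appendix.

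\subsection{Self-Gated Phases Give Exact Negative Samples}

The construction rests on one identity. For $\eta>0$, define
\[
G(\theta)=\exp\Big(-\frac{|\theta-\theta^*+\frac{\eta}{2}\one|^2}{2\eta}\Big).
\]

\begin{lemma}\label{lem:square}
For all $\psi\in\mathbb{R}^D$ and $x\in\sz$,
\[
G(\psi-\eta\phi(x))\,q(x)=G(\psi)\,e^{\psi\cdot\phi(x)}/Z(\theta^*).
\]
\end{lemma}

Suppose that the weights have law proportional to $G$, and that an independent data point $x$ moves them to $\psi=\theta+\eta\phi(x)$. The lemma says that the conditional law of $x$ given $\psi$ is $p_\psi$. The Hebbian update thus puts the clamped network in equilibrium with its own new weights, and the negative phase has no transient to wait out. This uses temporal locality, since the positive update must be applied before the negative phase is run.

A self-gated learner has memory $s=(\theta,n)$, where $n$ counts positive minus negative phases. Put $e_z=(\eta\phi(z),1)$. With initial weights $\tin$, the memory lies in $\Lambda=(\tin+\eta\ZZ^D)\times\ZZ$. The network state $y$ lies in $\sz\cup\{\partial\}$, where $\partial$ is an extra \emph{idle} state in which data are admitted. Choose $f:\ZZ\to[0,\infty)$ with $f(0)>0$ and $\sum_n f(n)Z(\theta^*)^{-n}<\infty$, and give the network states the Gibbs factors
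\[
W_s(\partial)=f(n),\qquad W_s(z)=f(n-1)\,e^{\theta\cdot\phi(z)} .
\]
Let $P_s$ be \emph{any} Markov kernel with $W_sP_s=W_s$. One step from $(s,y)$ draws $y'\sim P_s(y,\cdot)$ and moves to
\begin{equation}\label{eq:step}
\begin{aligned}
&(s+e_x,\ x)\ \text{ with } x\sim q &&\text{if } y'=\partial &&\text{(positive phase)},\\
&(s-e_z,\ \partial) &&\text{if } y'=z\in\sz &&\text{(negative phase, output } z).
\end{aligned}
\end{equation}
Three cases are worth naming. None requires knowledge of $\theta^*$.
\begin{itemize}
\item \emph{Alternating.} Take $f(0)=1$ and $f=0$ elsewhere. The network is clamped, updated, released for $T\ge1$ random single-unit Gibbs steps, and updated again. The length $T$ may be fixed or drawn independently each time.
\item \emph{Equilibrated.} Take $f(n)=e^{-\kappa n(n+1)/2}$ with $\kappa>0$, and draw $y'$ with probability proportional to $W_s$. The coin of ISD is replaced by the positive-phase probability $1/(1+e^{\kappa n}Z(\theta))$.
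\item \emph{Single-step.} Keep this $f$, and let $P_s$ be one lazy Metropolis--Hastings step on the hypercube with $\partial$ joined to $0$. Every step of the dynamics is followed by an update, the phases come in runs of random length, and $Z(\theta)$ is never computed.
\end{itemize}
Call the learner \emph{connected} if the support of $f$ is an interval and $P_s(y,y')>0$ whenever $y$ and $y'$ have positive factors and are equal or adjacent in the graph just described. All three cases are connected.

Let $z_k$ be the $k$th negative sample and $s_k$ the memory just after its update. Define a probability distribution on $\Lambda$ by
\begin{equation}\label{eq:nu}
\nu(\theta,n)\propto G(\theta)\,f(n)\,Z(\theta^*)^{-n}.
\end{equation}

\begin{theorem}\label{thm:main}
The following hold for every self-gated learner and every $\eta>0$.
\begin{enumerate}
\item[(i)] Start from $(s_0,\partial)$ with $s_0\sim\nu$. For every $k$, the variables $z_1,\dots,z_k,s_k$ are independent, each $z_i$ has law $q$, and $s_k$ has law $\nu$.
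\item[(ii)] Start instead from $((\tin,0),\partial)$. For every measurable set $E$ of infinite sequences,
\[
\Prob\big((z_1,z_2,\dots)\in E\big)\le q^{\otimes\mathbb{N}}(E)/\nu(\tin,0).
\]
As $k\to\infty$, the law of the whole tail $(z_k,z_{k+1},\dots)$ converges to $q^{\otimes\mathbb{N}}$ in total variation.
\item[(iii)] A connected learner is faithful to $q$. In the long run, half of its steps are positive and the $s_k$ are distributed according to $\nu$.
\end{enumerate}
\end{theorem}

\textbf{Remark:} Under $\nu$ the synapses are independent of one another, and their law depends on neither $f$ nor the network dynamics. Part (ii) bounds the relative entropy of the entire output stream, including the period of learning, by $\log(1/\nu(\tin,0))$.

\begin{corollary}\label{cor:risk}
In the setting of Theorem~\ref{thm:main}(i), let $\psi_k$ be the weights that generate $z_k$. Then
\[
\E\,J(\psi_k)=\eta\,\Tr\,\Sigma ,
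\]
and $\psi_k$ has the stationary law of the two-term rule with exact sampling. If the learner is equilibrated, the mutual information between $z_k$ and all the data read before it is at most $\eta\,\Tr\,\Sigma$.
\end{corollary}

The last statement rules out a trivial explanation. A machine that echoes its input is faithful, but for small $\eta$ each output of the equilibrated learner is almost independent of everything it has seen.

\begin{corollary}\label{cor:chain}
Place $L$ alternating learners in series, with arbitrary learning rates and phase lengths. In each round the first reads a data point, and each later one reads only the negative sample just produced by its predecessor. The product of their laws \eqref{eq:nu} is stationary, and the joint law of the memories converges to it from any initial weights. In this steady state, the outputs of every learner are i.i.d.\ with law $q$.
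\end{corollary}

\subsection{The Cost of Choosing Phases by a Coin}

\begin{proposition}\label{prop:isd}
Consider the ISD rule \eqref{eq:isd}.
\begin{enumerate}
\item[(i)] Suppose that the weights just after negative updates form a tight sequence, as they do for a positive recurrent learner. However the negative samples are generated,
\[
\frac1{\sqrt N}\sum_{k=1}^N(\phi(z_k)-\mu)\ \Longrightarrow\ \mathcal{N}\Big(0,\ \frac{(1-b)\Sigma+\mu\mu^\top}{b}\Big).
\]
If $d\ge2$, ISD is therefore not faithful for any $b$, $\eta$ or $\theta^*$.
\item[(ii)] With exact sampling, $z\sim p_\theta$, every stationary law of the weights satisfies
\[
\E\,J(\theta)=\frac{\eta\,(\Tr\,\Sigma+|\mu|^2)}{4b(1-b)} .
\]
\end{enumerate}
\end{proposition}

\citet{williams} ask whether locality must be paid for with variance. Corollary~\ref{cor:risk} and Proposition~\ref{prop:isd} show that, in terms of steady-state error in this model, it need not be. ISD is strictly worse than the two-term rule, while self-gating matches that rule exactly. Note that a single self-gated update is not an unbiased estimate of the likelihood gradient.

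\subsection{Classification of Gates}

The factor $Z(\theta)$ in the equilibrated gate cannot be avoided if the independence in Theorem~\ref{thm:main} is to hold. Take any function $b:\Lambda\to(0,1)$. Consider the chain that moves from $s$ to $s+e_x$, $x\sim q$, with probability $b(s)$, and otherwise to $s-e_z$, $z\sim p_\theta$.

\begin{theorem}\label{thm:gates}
Suppose that this chain has a stationary law. The following are equivalent.
\begin{enumerate}
\item[(a)] In stationarity, given that a step is negative, its sample is independent of the memory after the step.
\item[(b)] The chain is reversible.
\item[(c)] $b(\theta,n)=1/(1+g(n)Z(\theta))$ for some positive function $g$ on $\ZZ$.
\end{enumerate}
When they hold, the learner is self-gated and faithful to $q$.
\end{theorem}

\subsection{Faithfulness Forces the Contrastive Hebbian Rule}

We now drop all assumptions on the architecture. Let $\mathcal{Q}$ be a set of at least two distributions with full support on a finite set, and put
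\[
\mathcal{L}(\mathcal{Q})=\mathrm{span}\{\log(q/q') : q,q'\in\mathcal{Q}\}.
\]

\begin{theorem}\label{thm:converse}
Suppose that, for each $q\in\mathcal{Q}$, a learner is faithful to $q$ and takes positive steps with long-run frequency at most $1/2$. Then this frequency is exactly $1/2$. Moreover, for each $\ell\in\mathcal{L}(\mathcal{Q})$ there is a function $w_\ell$ of the learner's state such that every possible step $\sigma\to\sigma'$ satisfies
\[
w_\ell(\sigma')-w_\ell(\sigma)=
\begin{cases}
+\ell(x) & \text{if the step is positive and reads } x,\\
-\ell(z) & \text{if the step is negative and outputs } z.
\end{cases}
\]
\end{theorem}

Some condition on the frequency is needed, since a learner could discard every second data point and echo the rest.

\begin{corollary}\label{cor:visible}
If the hypotheses of Theorem~\ref{thm:converse} hold for $\mathcal{Q}=\{p_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb{R}^D$ not Lebesgue-null, then its conclusion holds for $\ell=1$ and for every $\ell=\phi_I$.
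\end{corollary}

Every such learner thus contains a copy of the memory $(\theta,n)$, updated exactly as in \eqref{eq:step}. By Theorem~\ref{thm:main}, this memory and a finite network state are also enough.

For hidden units, consider a pairwise Boltzmann machine with a bias on every unit and statistics $\phi(v,h)$. Call a learner \emph{Hebbian} if it has the following properties. Its state consists of the weights, optionally $n$, and a variable with finitely many values. Its steps add $\eta\phi(x,h)$ or subtract $\eta\phi(z,h)$, for hidden configurations $h$ that it generates in any way. From some state, it can follow every finite alternating sequence of positive and negative steps with arbitrary visible patterns and $h=0$. Block Gibbs sampling, for example, gives all these configurations positive probability.

\begin{corollary}\label{cor:hidden}
Suppose that some hidden unit is coupled to at least three visible units. For any Hebbian learner, the teachers to whose visible marginal it is faithful form a Lebesgue-null set.
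\end{corollary}

\section{Worked Examples}

We illustrate the results analytically with a single unit, for which $\phi(z)=z$.

\subsection{Large Learning Rates Turn the Weight into a Buffer}
Take an alternating learner with $\tin=0$. As $\eta\to\infty$, the law $\nu$ concentrates on $\theta\in\{-\eta,0\}$, with $G(0)/G(-\eta)=e^{\theta^*}$. The weight therefore stores one bit $a=1+\theta/\eta$ with law $q$. After reading $x$, it equals $\eta(a+x-1)$. If $a=x$, the unit outputs their common value. Otherwise it outputs a fair bit and keeps the other one. This is a buffer that holds two samples and releases one at random. As $\eta\to0$, the same learner becomes a sampler from a nearly perfect model. Theorem~\ref{thm:main} says that its output is exact everywhere between these extremes.

\subsection{The Coin Is Visible in the Output}
Let $q(1)=0.9$, so that $\Sigma=0.09$. The number of ones in $N$ steady-state outputs of a self-gated learner has variance $0.09N$, as it does for data. For ISD with $b=1/2$, the variance in the central limit theorem is $1.71$, which is nineteen times larger, however small $\eta$ is. The mean error $J$ is $0.09\eta$ for self-gating and $0.9\eta$ for ISD.

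\section{Discussion}

For neuroscience, Corollary~\ref{cor:visible} derives contrastive Hebbian plasticity from a requirement on spontaneous activity, with no loss function. It also singles out one global variable. The phases may be highly irregular, but a faithful circuit has to keep track of their imbalance. If negative phases are read as sleep \citep{crick}, then $n$ resembles the homeostatic sleep pressure of \citet{borbely}. We offer this only as an analogy.

For generative modelling, Corollary~\ref{cor:chain} contrasts with the degradation seen when models are trained on the output of earlier ones \citep{shumailov}. The settings differ in two ways. Our first learner keeps receiving fresh data, and every learner keeps unlearning the samples that it passes on.

The results have limits. The positive results require data from the model, and we give no rate of approach to the steady state, which will depend on the network dynamics. The single-step learner resets its network state at each update, so it differs from the always-on rule of \citet{williams}, which accumulates updates along one trajectory. Theorem~\ref{thm:gates} classifies gates by the independence property (a). We do not know whether faithfulness alone forces the same form.

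\section{Conclusion}

In a fully visible Boltzmann machine, updating after every phase can make the negative samples an exact statistical copy of the data stream, with no limit of slow learning or long phases. The phases may be random, provided that the network gates them and remembers their imbalance. Any machine that does the same must carry the contrastive Hebbian weights, and pairwise weights no longer suffice once a hidden unit has three visible neighbours.

\appendix

\section{Self-Gated Learners}

\subsection{Proof of Lemma~\ref{lem:square}}
Expanding the square and using $|\phi(x)|^2=\one\cdot\phi(x)$,
\[
\log\frac{G(\psi-\eta\phi(x))}{G(\psi)}
=\Big(\psi-\theta^*+\frac\eta2\one\Big)\cdot\phi(x)-\frac\eta2|\phi(x)|^2
=(\psi-\theta^*)\cdot\phi(x).
\]
Exponentiate and multiply by $q(x)=e^{\theta^*\cdot\phi(x)}/Z(\theta^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1: an invariant measure.} Define a measure of total mass $2$ by
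\[
m(s,\partial)=\nu(s),\qquad m(s,z)=\nu(s-e_z)\,q(z).
\]
By Lemma~\ref{lem:square}, $m(s,y)=C\,G(\theta)Z(\theta^*)^{-n}W_s(y)$ for all $y$, where $C$ is the normalizing constant in \eqref{eq:nu}. Hence
\begin{equation}\label{eq:mP}
\sum_y m(s,y)P_s(y,y')=m(s,y').
\end{equation}
The update \eqref{eq:step} also preserves $m$. It sends mass $m(s-e_x,\partial)q(x)=m(s,x)$ to $(s,x)$, and mass $\sum_z m(s+e_z,z)=\nu(s)$ to $(s,\partial)$. Thus $m/2$ is a stationary law, and under it a step is positive with probability $1/2$.

\textbf{Step 2: the first negative sample.} Start as in (i). Let $a_t(s,y)$ be the probability that the first $t$ steps are all positive and end in $(s,y)$. Then $a_0=\nu\otimes\delta_\partial$ and $a_{t+1}=Ra_t$, where $R$ is the positive linear map
\[
(Ra)(s,x)=q(x)\sum_y a(s-e_x,y)P_{s-e_x}(y,\partial),\qquad (Ra)(s,\partial)=0 .
\]
By \eqref{eq:mP}, $m=a_0+Rm$. Iterating gives $\sum_{t\ge0}a_t\le m$. As $m$ is finite, a negative step occurs almost surely. Using \eqref{eq:mP} again,
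\[
\Prob(s_1=s,\ z_1=z)=\sum_{t\ge0}\sum_y a_t(s+e_z,y)P_{s+e_z}(y,z)\le m(s+e_z,z)=\nu(s)q(z).
\]
Both ends sum to one over $(s,z)$, so equality holds. The learner is now in state $(s_1,\partial)$, with $s_1\sim\nu$ independent of $z_1\sim q$. The strong Markov property and induction give (i).

\textbf{Step 3: a fixed start.} Conditioning the process in (i) on $s_0=(\tin,0)$ gives the inequality in (ii). The output sequence therefore has a bounded density $h$ with respect to $q^{\otimes\mathbb{N}}$. Its tail has density $\E_{q^{\otimes\mathbb{N}}}[h\mid z_k,z_{k+1},\dots]$. By reverse martingale convergence and Kolmogorov's zero--one law, this tends to $1$ in $L^1$.

\textbf{Step 4: irreducibility.} The support of $m$ is closed under the dynamics, since $m$ is invariant. We take it as the state space. Suppose that the learner is connected and $f(n)>0$.

The states $(s,\partial)$ and $(s+e_x,x)$ lead to each other, because $P$ can hold. For adjacent $x,x'$, two steps lead from $(s,\partial)$ to $(s+e_x-e_{x'},\partial)$. The differences $\phi(x)-\phi(x')$ generate $\ZZ^D$ and come in opposite pairs, so all weights at level $n$ can be reached. If $f(n-1)>0$, the move $\partial\to0$ leads to $(s-e_0,\partial)$. If $f(n+1)>0$, the path
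\[
(s,\partial)\to(s+e_0,0)\to(s+2e_0,0)\to(s+e_0,\partial)
\]
is possible. Since $e_0=(0,1)$, the chain is irreducible. It is positive recurrent by Step 1. Part (iii) now follows from (i) and the ergodic theorem. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}
Write $s_k=(\theta_k,n_k)$, so that $\psi_k=\theta_k+\eta\phi(z_k)$. By Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:square}, the law of $(\psi_k,z_k)$ is proportional to $G(\psi)e^{\psi\cdot\phi(z)}$. Thus $z_k$ has conditional law $p_{\psi_k}$, and
\[
\E J(\psi_k)=\E\big[(\theta_k-\theta^*+\eta\phi(z_k))\cdot(\phi(z_k)-\mu)\big]=\eta\,\Tr\,\Sigma,
\]
because $\theta_k$ is independent of $z_k\sim q$.

The law of $\psi_k$ does not depend on $f$ or $P$. When $f$ is supported on $\{0\}$ and sampling is exact, $\psi_{k+1}=\psi_k+\eta(\phi(x)-\phi(z_k))$ with $x\sim q$ fresh and $z_k\sim p_{\psi_k}$. This is the two-term rule, so the law is stationary for it. That rule is irreducible on $\tin+\eta\ZZ^D$ and has no other stationary law there.

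For an equilibrated learner, $z_k$ is independent of the earlier data given $\psi_k$. By data processing, their mutual information is at most that of $z_k$ and $\psi_k$, which is $\E\,\KL(p_{\psi_k}\|q)\le\E J(\psi_k)$. \qed

\subsection{Proof of Corollary~\ref{cor:chain}}
Let $\nu_j$ be the law \eqref{eq:nu} for learner $j$. By Theorem~\ref{thm:main}(i) with $k=1$, its turn maps (memory, input) with law $\nu_j\otimes q$ to (memory, output) with the same law. It leaves the other memories alone. Each turn therefore preserves the law $\nu_1\otimes\dots\otimes\nu_L\otimes q$ of all the memories and the sample being passed along. After a round, the memories have their product law and are independent of the final output. Induction over rounds shows that these outputs are i.i.d.\ with law $q$. The same argument applies to the first $j$ learners.

For adjacent $x,x'$, there is a possible round in which learner $j$ turns $x$ into $x'$ and all others echo their input. Only the weights of learner $j$ change. As in Step 4, these rounds make the joint chain irreducible. It is aperiodic because all learners may echo, and so it converges to its stationary law. \qed

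\section{Proof of Proposition~\ref{prop:isd}}

\textbf{Part (i).} Let $Y_k$ be the sum of $\phi(x)$ over the positive phases between the $(k-1)$th and $k$th negative phases. The $Y_k$ are i.i.d., and the number of terms in each has mean $b/(1-b)$ and variance $b/(1-b)^2$. Hence $\frac{1-b}{b}Y_k$ has mean $\mu$ and covariance $((1-b)\Sigma+\mu\mu^\top)/b$. If $\theta^{(N)}$ denotes the weights after the $N$th negative update, summing \eqref{eq:isd} gives
\[
\sum_{k=1}^N\phi(z_k)=\frac{1-b}{b}\sum_{k=1}^NY_k-\frac{2(1-b)}{\eta}\big(\theta^{(N)}-\theta^{(0)}\big).
\]
The last term is tight, so the central limit theorem gives the stated limit. For a faithful learner the limiting covariance would be $\Sigma$, which means $(2b-1)\Sigma=\mu\mu^\top$. The right side has rank one, while the left has rank $0$ or $D\ge d\ge2$.

\textbf{Part (ii).} We use the stationarity of a quadratic observable, as in \citet{yaida}, together with an elementary fact:
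\begin{equation}\label{eq:fact}
\text{if $X$ and $X'$ have the same law and $X'-X$ is integrable, then }\E(X'-X)=0.
\end{equation}
To see this, truncate both variables to $[-M,M]$ and apply dominated convergence.

For $V(\theta)=|\theta-\theta^*|^2$, rule \eqref{eq:isd} gives $\E[\Delta\theta\mid\theta]=\frac\eta2(\mu-\mu(\theta))$ and
\begin{equation}\label{eq:drift}
\E[\Delta V\mid\theta]=-\eta J(\theta)+\frac{\eta^2}{4}\Big(\frac{\one\cdot\mu}{b}+\frac{\one\cdot\mu(\theta)}{1-b}\Big).
\end{equation}
The last term is at most $\eta K$ for a constant $K$. Starting from any $\theta$, the expected average of $\min(J,M)$ over $t$ steps is thus at most $\min(M,\,K+V(\theta)/(\eta t))$. Integrate against a stationary law, let $t\to\infty$, and then let $M\to\infty$. This gives $\E J\le K$.

By strict convexity of $\log Z$, there is $c>0$ with $J(\theta)\ge c|\theta-\theta^*|$ whenever $|\theta-\theta^*|\ge1$. So $\theta$ is integrable, and since $\Delta\theta$ is bounded, $\Delta V$ is integrable too. Applying \eqref{eq:fact} to $\theta$ gives $\E\mu(\theta)=\mu$. Applying it to $V$ and using \eqref{eq:drift} gives $\E J=\eta\,\one\cdot\mu/(4b(1-b))$. Finally, $\one\cdot\mu=\E_q|\phi|^2=\Tr\,\Sigma+|\mu|^2$. \qed

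\section{Proof of Theorem~\ref{thm:gates}}

The $e_z$ generate $\eta\ZZ^D\times\ZZ$, so the chain is irreducible and its stationary law $\pi$ is everywhere positive. The vectors $\pm e_z$ are all distinct, so each move determines its phase and its sample.

\textbf{(c) implies (b).} Define $f$ by $f(0)=1$ and $f(n-1)/f(n)=g(n)$. Put $\tilde\nu(s)=G(\theta)f(n)Z(\theta^*)^{-n}$ and $\tilde\pi=\tilde\nu/b$. For $s'=s+e_x=(\psi,n+1)$, Lemma~\ref{lem:square} gives
\[
\tilde\pi(s)b(s)q(x)=\tilde\nu(s')\,g(n+1)\,e^{\psi\cdot\phi(x)}=\tilde\pi(s')(1-b(s'))\,p_\psi(x).
\]
This is detailed balance. An irreducible recurrent chain has only one invariant measure up to scale, so $\tilde\pi\propto\pi$. Also, $\tilde\nu\le\tilde\pi$ is summable. The learner is therefore self-gated with this $f$ and with $P_s(y,\cdot)\propto W_s$, and Theorem~\ref{thm:main} gives the final claim.

\textbf{(b) implies (a).} By detailed balance, a negative step with sample $z$ that ends at $s$ has probability $\pi(s)b(s)q(z)$, which is a product.

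\textbf{(a) implies (c).} By assumption, there are a summable function $\rho>0$ and a distribution $r>0$ such that
\begin{equation}\label{eq:product}
\pi(s)(1-b(s))\,p_\theta(z)=\rho(s-e_z)\,r(z)\qquad\text{for all } s,z .
\end{equation}

\emph{Step 1: the form of $\rho$ and $r$.} Dividing \eqref{eq:product} by its instance $z=0$ gives, for all $\theta,n,z$,
\[
\frac{\rho(\theta-\eta\phi(z),n)}{\rho(\theta,n)}=\frac{r(0)}{r(z)}\,e^{\theta\cdot\phi(z)} .
\]
By Lemma~\ref{lem:square}, $G$ satisfies the same relation with $q$ in place of $r$. So $H=\rho/G$ satisfies
\[
\frac{H(\theta-\eta\phi(z),n)}{H(\theta,n)}=\frac{r(0)q(z)}{r(z)q(0)},
\]
which does not depend on $(\theta,n)$. As the $\phi(z)$ generate $\ZZ^D$, the ratio $H(\theta+\eta k,n)/H(\theta,n)$ is independent of $(\theta,n)$ for every $k\in\ZZ^D$. It is multiplicative in $k$, and so equals $e^{a\cdot k}$ for some $a\in\mathbb{R}^D$. It follows that $r=p_{\theta^*+a}$.

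Applying \eqref{eq:fact} to $n$ shows that each phase has probability $1/2$. Applying it to $\theta$ then gives $\mu(\theta^*+a)=\mu$, so $a=0$ by strict convexity. Hence $r=q$ and $\rho(\theta,n)=G(\theta)h(n)$ for a positive function $h$.

\emph{Step 2: the positive flux equals $\rho$.} Stationarity, and the sum of \eqref{eq:product} over $z$, give
\[
\pi(s)=\rho(s)+\sum_xq(x)\,(\pi b)(s-e_x),\qquad
\pi(s)(1-b(s))=\sum_xq(x)\,\rho(s-e_x).
\]
Subtracting, $u=\pi b-\rho$ satisfies $u(s)=\sum_xq(x)u(s-e_x)$. Therefore $U_n=\sum_\theta|u(\theta,n)|$ is non-increasing in $n$. It is summable over $\ZZ$, so it tends to zero as $n\to-\infty$, and must vanish. Thus $\pi b=\rho$. Taking $z=0$ in \eqref{eq:product},
\[
\frac{1-b(s)}{b(s)}=Z(\theta)\,\frac{q(0)\rho(\theta,n-1)}{\rho(\theta,n)}=Z(\theta)\,\frac{q(0)h(n-1)}{h(n)},
\]
which is (c). \qed

\section{Necessity of the Contrastive Hebbian Rule}

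\subsection{Proof of Theorem~\ref{thm:converse}}

By linearity it suffices to treat $\ell=\log(q/q')$ for distinct $q,q'\in\mathcal{Q}$. Both have full support, so the same steps are possible under each. Take an initial law for which the outputs are i.i.d.\ $q'$ when the data have law $q'$, and a state $o$ to which it gives mass $\alpha>0$.

An \emph{excursion} is a path from $o$ to its first return, recorded with its inputs and outputs. Let $N_+$ and $N_-$ count its positive and negative steps. Let $A$ be the sum of $\ell$ over its inputs and $B$ the sum of $\ell$ over its outputs. We show that $A=B$ for every possible excursion.

\textbf{Step 1: an exponential bound.} Start at $o$ with data from $q'$, and put $R_j=\prod_{i\le j}q(z_i)/q'(z_i)$, with $R_0=1$. Under the chosen initial law $R_j$ has mean one, so from $o$ its mean is at most $1/\alpha$. Let $M_k$ be the number of outputs in the first $k$ excursions. Excursions are i.i.d., so for $0<t<1$,
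\[
\big(\E_{q'}[t^{N_-}e^{B}]\big)^k=\E_{q'}[t^{M_k}R_{M_k}]\le\sum_{j\ge0}t^j\,\E_{q'}R_j\le\frac1{\alpha(1-t)} .
\]
Letting $k\to\infty$ and then $t\uparrow1$ gives $\E_{q'}e^B\le1$.

The rules of the learner do not depend on the data distribution. Each excursion is therefore $e^A$ times as likely under $q$ as under $q'$, and
\begin{equation}\label{eq:expbound}
\E_q\,e^{B-A}=\E_{q'}\,e^B\le1 .
\end{equation}

\textbf{Step 2: the mean.} Under $q$, excursions have finite mean length. For a suitable initial law, the inputs and the outputs are each i.i.d.\ $q$. The long-run average of $\ell$ over either sequence is then $\KL(q\|q')>0$. The strong law applied to successive excursions gives
\[
\E_qA=\KL(q\|q')\,\E_qN_+,\qquad \E_qB=\KL(q\|q')\,\E_qN_- .
\]
The hypothesis on frequencies says that $\E_qN_+\le\E_qN_-$. Hence $\E_q(B-A)\ge0$.

\textbf{Step 3: conservation.} By \eqref{eq:expbound} and $e^u\ge1+u$,
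\[
1\ge\E_qe^{B-A}\ge1+\E_q(B-A)\ge1 .
\]
Equality holds throughout, so $A=B$ on every possible excursion and $\E_qN_+=\E_qN_-$. The latter is the claim about frequencies.

Label positive steps by $+\ell(x)$ and negative steps by $-\ell(z)$. Every closed path from $o$ is a concatenation of excursions, so its labels sum to zero. Define $w_\ell(\sigma)$ as the sum of labels along any path from $o$ to $\sigma$. Appending a fixed path from $\sigma$ back to $o$ shows that this does not depend on the path. The function has the required increments. \qed

\subsection{Proofs of Corollaries~\ref{cor:visible} and~\ref{cor:hidden}}

Both proofs use one observation. Let $q_\theta$ be the visible law of a Boltzmann machine, and let $\mathcal{Q}=\{q_\theta:\theta\in\Theta\}$ with $\Theta$ not null. Suppose that a signed measure $\lambda$ on $\sz$, of total mass $c$, annihilates $\mathcal{L}(\mathcal{Q})$. Then
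\[
F(\theta)=\sum_x\lambda(x)\log q_\theta(x)
\]
is constant on $\Theta$. It is real analytic, so it is constant on the whole parameter space. A function belongs to $\mathcal{L}(\mathcal{Q})$ exactly when every such $\lambda$ annihilates it.

\begin{proof}[Proof of Corollary~\ref{cor:visible}]
Here $F(\theta)=\theta\cdot\sum_x\lambda(x)\phi(x)-c\log Z(\theta)$. Since $\log Z$ is not affine, $c=0$, and then $\sum_x\lambda(x)\phi(x)=0$. So $1$ and every $\phi_I$ lie in $\mathcal{L}(\mathcal{Q})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hidden}]
Suppose that the learner is faithful for a non-null set of teachers, and let $\mathcal{Q}$ be the set of their visible marginals. Number the three visible neighbours $1,2,3$.

\emph{Step 1: Theorem~\ref{thm:converse} applies.} The bias of unit $1$ returns to its initial value after each excursion. The first coordinate therefore has the same sum over the inputs as over the outputs. Taking means as in Step 2 above gives $\E_qN_+=\E_qN_-$ for each $q\in\mathcal{Q}$. Also, $\mathcal{Q}$ has more than one element, since $\theta\mapsto q_\theta$ is analytic and non-constant.

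\emph{Step 2: $\ell(x)=x_1x_2x_3$ lies in $\mathcal{L}(\mathcal{Q})$.} Give the hidden unit bias $\log u$ and couplings $\log a_1,\log a_2,\log a_3$ to the three neighbours, and set all other parameters to zero. Then
\[
q_\theta(x)=2^{-d}\,\frac{1+u\,a_1^{x_1}a_2^{x_2}a_3^{x_3}}{1+\frac u8\prod_{i=1}^3(1+a_i)} .
\]
Differentiating the constant function $F$ in $u$ and letting $u\downarrow0$ gives
\[
\sum_x\lambda(x)\,a_1^{x_1}a_2^{x_2}a_3^{x_3}=\frac c8\prod_{i=1}^3(1+a_i)\qquad\text{for all } a_1,a_2,a_3>0 .
\]
So the marginal of $\lambda$ on the first three coordinates gives mass $c/8$ to each pattern. On this subfamily, $F$ is then $c$ times the uniform average of $\log q_\theta$. That average is strictly larger for the uniform distribution, obtained at $a_1=a_2=a_3=1$, than for any other. Since $F$ is constant, $c=0$. The marginal of $\lambda$ thus vanishes, and $\lambda$ annihilates $\ell$.

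\emph{Step 3: a path that violates conservation.} Alternate positive steps on the patterns $000$, $011$, $101$, $110$ with negative steps on $001$, $010$, $100$, $111$, keeping all other units at zero. In each list, every unit is active twice and every pair is active once. After these eight steps the weights and $n$ are unchanged, while $w_\ell$ has decreased by one. Repeating the block produces infinitely many distinct states with the same weights and the same $n$. A Hebbian learner has only finitely many such states, which is a contradiction.
\end{proof}

\end{document}
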